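# Exact Recovery in Label Spreading with the Fewest Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of semi-supervised graph clustering usually draw the labeled nodes at random. We ask how small the labeled set can be if it is chosen in the best possible way and Label Spreading must classify every node correctly. For the symmetric Stochastic Block Model with edge probabilities $p>q$ and average degree $d$ between the connectivity threshold and $\sqrt n$, we prove that the answer is $(1+o(1))\,n\log d/(Id)$, where $I$ is an explicit function of $p/q$. The formula does not change at the threshold for unsupervised exact recovery. If the labels may also carry arbitrary positive weights, the minimum is asymptotically multiplied by exactly $q/(p+q)$. This second quantity is the least number of nodes at which a function with the signs of the planted partition can fail to be harmonic, so it limits every harmonic method.

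**Keywords:** Semi-supervised clustering · label spreading · exact recovery · machine teaching · stochastic block model.

## 1 Introduction and previous work

A semi-supervised clustering method receives a graph, together with the communities of some of its nodes, and must infer the communities of the others. Labels are costly, so one wants to know how many a given method needs. Label Spreading [16, 17] is among the simplest such methods: it extends the labels to the whole graph by minimizing a quadratic energy.

The usual benchmark is the symmetric Stochastic Block Model (SBM), with two equal communities and edge probabilities $p$ within and $q$ between them. Take $p=a\log n/n$ and $q=b\log n/n$. The graph is then connected when $(a+b)/2>1$, while exact recovery without labels has its threshold at $(a+b)/2=1+\sqrt{ab}$ [1, 14]. Avrachenkov and Dreveton [2] showed that, with a constant fraction of random labels, Label Spreading misclassifies only $o(n)$ nodes. They asked what happens with a sublinear number of labels, and whether supervision can remove the term $\sqrt{ab}$.

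Their proof bounds blocks of the Laplacian's fluctuation by the norm of the whole fluctuation, an estimate that holds for all labeled sets at once. This suggests treating the labeled set as a variable. *What is the smallest labeled set from which Label Spreading makes no mistake?* The set may be chosen with full knowledge of the graph and of the communities, as in machine teaching [10].

We determine this number asymptotically, constant included. In the logarithmic regime it is of order $n\log\log n/\log n$ whenever $(a+b)/2>1$. Thus a vanishing fraction of well-placed labels gives exact recovery down to the connectivity threshold. On the other hand, no placement of fewer labels works, even where an unsupervised algorithm needs none. We also determine how much is gained by weighting the labels.

Later work on the SBM has obtained almost exact recovery for other semi-supervised algorithms [3, 4]. Revealing a fixed fraction of the labels at random does not move the exact recovery threshold, whatever the algorithm [15]. The result closest to ours is that of Gadde et al. [8]. They query selected nodes in order to repair an unsupervised estimate, and obtain exact recovery with a sublinear number of queries in part of the region below the threshold. Their labels are not propagated, so this does not bear on Label Spreading. The guarantees for label selection and online prediction on general graphs [7, 11, 12] scale with the cut or its boundary, and give nothing below order $n$ in our setting. The degeneracy of harmonic methods with few labels is studied in [5, 6], mainly on geometric graphs. To our knowledge, even the order of magnitude of the quantities considered here was unknown.

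We borrow two ideas. Starting from a random-like set and then repairing it, with a union bound for the converse, is how the domination number of a random graph is found to be $(1+o(1))n\log d/d$ (see [9]). Counting mistakes through orthogonal increments of the energy comes from online learning [12].

Section 2 defines the problem. Section 3 states and proves the results, and Section 4 discusses their limits. Auxiliary facts are proved in the appendices.

## 2 Label Spreading with a chosen set of labeled nodes

Let $G$ be a connected graph on $V=V_+\cup V_-$, and let $\sigma_i=\pm1$ for $i\in V_\pm$. Write $A$ for the adjacency matrix, $d_i$ for the degrees and $D=\operatorname{diag}(d_i)$. Put $L=D-A$ and $\mathcal L=D^{-1/2}LD^{-1/2}$. The indicator vector of a set $T$ is $1_T$, and products of vectors are taken entrywise.

We use the version of Label Spreading analyzed in [2], in which the labels are hard constraints. With two communities, only the difference $x$ of the two classification functions matters. For a nonempty labeled set $S$, it solves

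$$\min_x\ x^T\mathcal Lx\qquad\text{subject to } x_j=\sigma_j\ \text{ for } j\in S. \tag{1}$$

Node $i$ is correctly classified if $\sigma_ix_i>0$. In *weighted* Label Spreading, the constraints become $x_j=\omega_j\sigma_j$ with $\omega_j>0$.

**Definition 1.** The *teaching number* $\tau(G)$ is the least $|S|$ for which (1) classifies every node correctly. The *weighted teaching number* $\tau_w(G)$ is the least $|S|$ for which this happens with some choice of weights.

Let $d>0$ be a scale, which will be the average degree, and substitute $u=\sqrt d\,D^{-1/2}x$. This preserves signs, and (1) becomes the minimization of $\mathcal E(u):=u^TLu$ subject to

$$u_j=g_j:=\sigma_j\sqrt{d/d_j}\qquad(j\in S).$$

The minimizer is the unique vector with these values on $S$ that is *harmonic off $S$*, meaning that $(Lu)_i=0$ for $i\notin S$. We call it the harmonic extension. Weights allow any boundary values of the right sign, so

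$$\tau_w(G)=\min\big\{|\operatorname{supp}(Lu)| : \sigma_iu_i>0\text{ for all } i\big\}. \tag{2}$$

Hence any method whose score is harmonic at the unlabeled nodes needs at least $\tau_w(G)$ labels to have the right sign everywhere. This covers the method of [17], with or without a shifted decision threshold, and Poisson learning [5].

## 3 Analysis on SBM graphs

From now on $G$ is random. Distinct nodes are joined independently, with probability $p$ within a community and $q$ across communities. We set $d=n(p+q)/2$.

**Assumption 1 (Two symmetric communities).** *We have $|V_+|=|V_-|=n/2$, and $\theta=(p-q)/(p+q)\in(0,1)$ is fixed.*

**Assumption 2 (Range of degrees).** *For some fixed $\eta>0$, we have $(1+\eta)\log n\le d\le\sqrt n$.*

Put $\alpha=1+\theta$ and $\beta=1-\theta$, so that $p=\alpha d/n$ and $q=\beta d/n$. Put also $\kappa=\theta^2/(1-\theta)$ and

$$I=\max_{t\ge0}\Big\{\frac\alpha2(1-e^{-t})+\frac\beta2(1-e^{t})+\kappa t\Big\}>0. \tag{3}$$

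The maximizer $t_*$ solves $\beta e^{t}-\alpha e^{-t}=2\kappa$. With $R=\sqrt{1-2\theta+2\theta^3}$, this gives

$$t_*=\log\frac{\theta^2+R}{(1-\theta)^2},\qquad I=1-\frac{R}{1-\theta}+\kappa t_* .$$

**Theorem 1 (Teaching number).** *Under Assumptions 1 and 2, with high probability (w.h.p.),*

$$\tau(G)=(1+o(1))\,\frac{n\log d}{I\,d}.$$

**Theorem 2 (Weighted teaching number).** *Under Assumptions 1 and 2, w.h.p.,*

$$\tau_w(G)=(1+o(1))\,\frac{q}{p+q}\cdot\frac{n\log d}{I\,d}.$$

For example, $p=3q$ gives $I=\frac12\log3$. Label Spreading then needs $(2+o(1))\,n\log_3(d)/d$ labels, and weights divide this number by four.

The following heuristic explains the constant. Suppose that a fraction $r=\gamma\log d/d$ of the nodes is labeled. The mean field score of an unlabeled node, computed in [2], is about $r\theta/(1-\theta)$. So the unlabeled neighbors of a node cast a total vote of about $\kappa\gamma\log d$ for its true community. Its labeled neighbors add a difference of two Poisson variables, and the sum has the wrong sign with probability about $d^{-\gamma I}$. Choosing the labeled set can suppress these errors only when there are at most about $n/d$ of them, that is, when $\gamma I>1$.

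The proof has three parts. We first construct the labeled sets. We then prove the lower bound for score vectors without very large entries. Finally, we reduce arbitrary score vectors to this case, which produces the factor $q/(p+q)$.

Throughout, we write

$$\ell=\log d,\qquad N=\frac{n\ell}{d},\qquad m=\Big\lceil \frac N{\sqrt\ell}\Big\rceil,\qquad P=D^{-1}A,\qquad \bar P=\frac{11^T+\theta\sigma\sigma^T}{n}.$$

Assumption 2 gives $N\ge d\ell$. The positive constants $c,C$ may change from line to line and depend only on $\theta$, $\eta$ and a fixed parameter $\epsilon$. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic, and uniform over the sets and vectors considered. The notation $\tilde O$ hides powers of $\ell$. Unmarked norms are Euclidean or spectral.

We work on the event where Lemmas 3 and 4 of Appendix A hold. In particular,

$$cd\le d_i\le Cd,\qquad \|A-d\bar P\|\le C\sqrt d,\qquad \|P-\bar P\|\le \frac C{\sqrt d},\qquad \mathcal E(h)\ge cd\|h\|^2\ \text{ for } h\perp1. \tag{4}$$

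For $H\subseteq V$, let $\partial_=H$ be the set of nodes outside $H$ that have a neighbor in $H$ from their own community. Define $\partial_{\ne}H$ in the same way, with a neighbor from the other community.

### 3.1 Exact recovery by correcting mistakes

Fix $\epsilon\in(0,1)$ and let $\gamma=(1+\epsilon)/I$. Before drawing the graph, choose a set $H$ of *hubs*, with $\lceil\gamma N/(2d)\rceil$ nodes in each community. Let $T$ consist of the hubs and their neighbors. Complete it with the lowest-numbered remaining nodes of the under-represented community, so that $|T\cap V_+|=|T\cap V_-|$.

The set $T$ depends only on the edges meeting $H$. In each community, the number of non-hub neighbors of $H$ is binomial with mean $(1+o(1))\gamma N/2$. Therefore $\mathbf E|T|=O(N)$, and w.h.p. $|T|=\gamma N+o(N)$.

Let $s=\sigma1_T$. Since $s\perp 1$, there is a unique $v\perp1$ with $Lv=d\,s$. This vector serves as an approximate solution.

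**Lemma 1.** *Let $\delta=\epsilon/(4t_*)$. W.h.p., every $B\subseteq V\setminus T$ with $|B|\le m$ satisfies*

$$\|(g-v)1_T\|^2+\|v1_B\|^2=o(m\ell/d), \tag{5}$$

$$\sum_{i\in B}\big(\delta\ell-d_i\sigma_iv_i\big)_+=o(m\ell). \tag{6}$$

*Proof.* For $j\notin H$, write $d_j=d_j'+d_j''$, where $d_j''$ counts the neighbors in $H$. The variable $d_j'$ is independent of $T$, and $\mathbf E(d_j'-d)^2=O(d)$. Also $\sum_{j\notin H}\mathbf E(d_j'')^2=O(N)$ and $\sum_{j\in H}\mathbf E(d_j-d)^2=O(N)$. Thus $\sum_{j\in T}(d_j-d)^2$ has mean $O(Nd)$, and w.h.p. it is at most $Nd\,\ell^{1/4}=o(m\ell d)$. With the degree bounds in (4), this gives

$$\|g1_T-s\|^2+\|dD^{-1}s-s\|^2=o(m\ell/d). \tag{7}$$

By (4), $\|v\|=O(\sqrt N)$, so $\|(P-\bar P)v\|^2=O(N/d)=o(m\ell/d)$. Moreover $\bar Pv=\mu\sigma$, where $\mu=\theta\sigma^Tv/n$. Since $v=dD^{-1}s+Pv$, we obtain

$$v=s+\mu\sigma+\varphi,\qquad\|\varphi\|^2=o(m\ell/d). \tag{8}$$

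In particular $\|\varphi\|_1\le\sqrt n\|\varphi\|=o(N)$. Multiplying (8) by $\sigma^T$ gives $n\mu/\theta=|T|+n\mu+o(N)$, whence

$$\mu=\Big(\frac{\theta\gamma}{1-\theta}+o(1)\Big)\frac\ell d .$$

As $\mu^2(|T|+m)=o(m\ell/d)$, estimate (5) follows from (7) and (8).

For $i\notin T$, put $Z_i=\sigma_i(As)_i$. Using $d_iv_i=(Av)_i$ and (8),

$$d_i\sigma_iv_i=Z_i+\kappa\gamma\ell+o(\ell)+\sigma_i\xi_i,\qquad \xi:=(A-d\bar P)(\mu\sigma+\varphi).$$

By (4), $\|\xi\|^2=O(N\ell)$. Therefore $\sum_{i\in B}|\xi_i|=O(\sqrt{mN\ell})=o(m\ell)$.

Given the edges meeting $H$, the variable $Z_i$ is the difference of independent $\mathrm{Bin}(k,p)$ and $\mathrm{Bin}(k,q)$ variables, with $k=(|T|-|H|)/2=\gamma N/2+o(N)$. By (3), the conditional mean of $e^{-t_*(Z_i+\kappa\gamma\ell)}$ is at most $d^{-\gamma I+o(1)}$. Since $z_+\le e^{t_*z}/t_*$, the variable

$$\zeta_i=(2\delta\ell-\kappa\gamma\ell-Z_i)_+$$

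has conditional mean at most $d^{-1-\epsilon/2+o(1)}$. So w.h.p. $\sum_{i\notin T}\zeta_i\le n/d\le m$. Each term of (6) is at most $\zeta_i+|\xi_i|$, which proves (6). □

The next lemma shows that changing the score of one node has an almost fixed energy cost.

**Lemma 2.** *If $|S|\ge d$, $i\notin S$ and $h$ vanishes on $S$, then $\mathcal E(h)\ge(d_i-C)h_i^2$.*

*Proof.* We may assume $h_i=1$. Write $h=1_{\{i\}}+h'$, so that $\mathcal E(h)=d_i-2(Ah')_i+\mathcal E(h')$. Decompose $h'=a1+h''$ with $h''\perp1$. On $S$ we have $h''=-a$, so $|a|\le\|h''\|/\sqrt d$. Hence

$$|(Ah')_i|\le d_i|a|+\sqrt{d_i}\,\|h''\|\le C\sqrt d\,\|h''\|.$$

By (4), $\mathcal E(h')\ge cd\|h''\|^2$. Minimizing the resulting quadratic in $\sqrt d\,\|h''\|$ gives the claim. □

Let $F$ be the set of nodes of $\partial_=H$ that have exactly one neighbor in $H$. By Lemma 4(a,b), $|F|=\alpha\gamma N/2+o(N)$. We consider two starting configurations:

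- **Unweighted:** $S_0=T$, so that $|S_0|=\gamma N+o(N)$.
- **Weighted:** $S_0=T\setminus F$, so that $|S_0|=\beta\gamma N/2+o(N)$. Each hub $j$ has weight $1+\sqrt{d\,d_j}$, and all other labels have weight one.

In the second configuration, a heavy hub makes the neighbors in its own community act as labeled nodes at no cost.

**Proposition 1 (Few corrections suffice).** *Start from either configuration. As long as some node is misclassified, add any one such node to the labeled set, with weight one. W.h.p., this procedure stops after fewer than $m$ steps, whatever the choices made.*

*Proof.* Put $(\tilde g,\tilde v)=(g,v)$ in the unweighted case and $(\tilde g,\tilde v)=(g+d\sigma1_H,\ v+d\sigma1_H)$ in the weighted case. For $S\supseteq S_0$, the score $u^S$ is the harmonic extension of $\tilde g$ from $S$.

The vector $\tilde v$ is harmonic off $S_0$. In the weighted case, this is because $L(d\sigma1_H)$ vanishes off $T$ and equals $-d\sigma_j$ at each $j\in F$. So in both cases $u^S-\tilde v$ is the harmonic extension of $g-v$ from $S$. Let $\Phi(S)=\mathcal E(u^S-\tilde v)$.

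Suppose that a misclassified node $i$ is added to $S$. The increment $h=u^{S\cup\{i\}}-u^S$ vanishes on $S$, and $|h_i|\ge|g_i|$. As $L(u^S-\tilde v)$ vanishes off $S$, Lemma 2 gives

$$\Phi(S\cup\{i\})-\Phi(S)=\mathcal E(h)\ge(d_i-C)\frac d{d_i}\ge d-C'.$$

If the procedure makes $m$ steps, the set $S$ reached therefore satisfies

$$\Phi(S)\ge m(d-C'). \tag{9}$$

We now bound $\Phi(S)$ from above. Harmonic extensions minimize the energy, so $\Phi(S)\le\mathcal E(z)=z^TDz-z^TAz$ for $z=(g-v)1_S$. Let $B=S\setminus T$, so that $|B|\le m$. Write

$$z=g1_B+z',\qquad z'=(g-v)1_{S\cap T}-v1_B.$$

By (5), $\|z'\|^2=o(m\ell/d)$. Using $d_ig_i^2=d$, the bounds $c\le|g_i|\le C$, and (6), we get

$$z^TDz=d|B|-2\sum_{i\in B}|g_i|\,d_i\sigma_iv_i+z'^TDz'\le m(d-c\delta\ell)+o(m\ell).$$

The block $A_{SS}$ has norm at most $C\sqrt d+p|S|=O(\sqrt d)$. By Lemma 4(d), $B$ spans $o(m\ell)$ edges. Hence

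$$|z^TAz|\le o(m\ell)+C\sqrt d\,\big(\sqrt m\,\|z'\|+\|z'\|^2\big)=o(m\ell).$$

Thus $\Phi(S)\le m(d-c\delta\ell+o(\ell))$. Since $\ell\to\infty$, this contradicts (9). □

### 3.2 Lower bound for flat score vectors

Call a nonzero vector $w$ *flat* if $\sigma_iw_i\ge0$ for all $i$ and $\|w\|_\infty\le\ell^4\|w\|_1/N$.

**Proposition 2.** *Fix $\epsilon\in(0,1/2)$. W.h.p., no flat vector is harmonic off a set of at most $(1-2\epsilon)N/I$ nodes.*

*Proof.* Suppose that a flat vector $w$ is harmonic off such a set $T$, and write $T_\pm=T\cap V_\pm$. After enlarging $T$ and rescaling $w$, we may assume

$$|T|\le\frac{(1-\epsilon)N}I,\qquad|T_\pm|\ge\frac{\epsilon N}{3I},\qquad\|w\|_1=\frac{2N}{1-\theta}. \tag{10}$$

Then $\|w\|_\infty\le\ell^5$ and $\|w\|^2=\tilde O(n/d)$. Split $w=s+y$ with $s=w1_T$. Let $M_\pm=\|s1_{V_\pm}\|_1$ and $Y_\pm=\|y1_{V_\pm}\|_1$.

*Step 1: the nodes outside $T$ act as a mean field.* Summing $d_iw_i=(Aw)_i$ over $i\in V_+\setminus T$ gives

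$$\sum_{i\in V_+\setminus T}d_i|w_i|=1_{V_+}^TAw-1_{T_+}^TAw.$$

By (4), the last term is at most $p|T|\|w\|_1+C\sqrt{d|T|}\,\|w\|=\tilde O(n/\sqrt d)=o(dN)$ in absolute value. We evaluate the other two terms with Lemma 3(b), whose exceptional nodes contribute $\tilde O(n/d^2)$. Doing the same for $V_-$, we find

$$2Y_\pm=\alpha(Y_\pm+M_\pm)-\beta(Y_\mp+M_\mp)+o(N).$$

The difference of these two relations gives $M_+=M_-+o(N)$. Their sum gives $Y_++Y_-=\theta\|w\|_1+o(N)$. With $\mu_\pm:=(pY_\pm-qY_\mp)/\ell$, it follows that

$$M_\pm=N+o(N),\qquad \mu_++\mu_-=4\kappa+o(1). \tag{11}$$

Off $T$ we have $y=Pw$, so $\|y\|\le\|\bar Pw\|+C\|w\|/\sqrt d=\tilde O(\sqrt n/d)$. Hence $\|(A-d\bar P)y\|^2=\tilde O(n/d)$. For $i\in V_\pm\setminus T$, we have $\sigma_i(d\bar Py)_i=\mu_\pm\ell$ and $\sigma_i(Aw)_i=d_i|w_i|\ge0$. So all but $\tilde O(n/d)$ of these nodes satisfy $\sigma_i(As)_i\ge-\mu_\pm\ell-1$.

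Now round the entries of $s$ toward zero to multiples of $d^{-2}$. This preserves $M_\pm=N+o(N)$, and changes each $(As)_i$ by $O(1/d)$. Therefore

$$\sigma_i(As)_i\ge-\mu_\pm\ell-2\quad\text{for all but }\tilde O(n/d)\text{ nodes } i\in V_\pm\setminus T. \tag{12}$$

*Step 2: the votes coming from $T$ fluctuate.* Call a pair $(T,s)$ *admissible* if it has the following properties:

- $T$ obeys the size bounds in (10);
- $s$ is supported on $T$, with $\sigma_js_j\in[0,\ell^5]\cap d^{-2}\mathbb Z$;
- the masses $M_\pm$ of $s$ equal $N$ up to the $o(N)$ error just obtained.

This family does not depend on the graph, and it has $e^{O(N\ell)}=\exp\tilde O(n/d)$ members. Fix one of them. The probabilities in this step refer to the unconditioned SBM.

Let $\pi_\pm=|T_\pm|/|T|\ge\epsilon/3$ and $\mathrm{KL}(x,a)=x\log(x/a)-x+a$. Lemma 5 of Appendix B provides $\alpha_\pm\in(0,\alpha)$ and $\beta_\pm>\beta$ such that, with $\Delta_\pm=\beta_\pm-\alpha_\pm$,

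$$\pi_\pm\mathrm{KL}(\alpha_\pm,\alpha)+\pi_\mp\mathrm{KL}(\beta_\pm,\beta)=I,\qquad\Delta_++\Delta_-\ge4\kappa. \tag{13}$$

The numbers $\beta_\pm$ are bounded, because $\pi_\mp\ge\epsilon/3$. So there is $\delta=\delta(\epsilon,\theta)>0$ such that replacing $\beta_\pm$ by $\beta_\pm+2\delta$ raises the left side of the first relation by at most $\epsilon I/2$.

Put $\nu_\pm=|T_\pm|d/n=\Theta(\ell)$, so that $\nu_++\nu_-\le(1-\epsilon)\ell/I$. For $i\in V_+\setminus T$, consider the event that $i$ has exactly $\lfloor\alpha_+\nu_+\rfloor$ neighbors in $T_+$ and exactly $\lfloor(\beta_++2\delta)\nu_-\rfloor$ neighbors in $T_-$. Since $\ell^2=o(N)$ and $Np^2=o(1)$, these binomial point probabilities are asymptotic to Poisson ones. By Stirling's formula, the event has probability

$$\exp\big(-\nu_+\mathrm{KL}(\alpha_+,\alpha)-\nu_-\mathrm{KL}(\beta_++2\delta,\beta)+o(\ell)\big)\ge d^{-(1-\epsilon)(1+\epsilon/2)-o(1)}.$$

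Given this event, the two sets of neighbors are uniform subsets of $T_+$ and $T_-$. As $M_\pm=N+o(N)$, the conditional mean of $\sigma_i(As)_i$ is $-(\Delta_++2\delta+o(1))\ell$. On the event, we also have $\sigma_i(As)_i\ge-C\ell^6$. Markov's inequality, applied to $\sigma_i(As)_i+C\ell^6$, shows that $\sigma_i(As)_i$ is at most its conditional mean plus one with conditional probability at least $c\ell^{-6}$.

The same argument applies in $V_-$. For large $n$, therefore,

$$\Pr\big(\sigma_i(As)_i\le-(\Delta_\pm+\delta)\ell\big)\ge d^{-1+\epsilon/2}\qquad(i\in V_\pm\setminus T). \tag{14}$$

These events are independent over $i\notin T$. By the Chernoff bound, at least $nd^{-1+\epsilon/2}/8$ of them occur in each community, except with probability $2\exp(-cnd^{-1+\epsilon/2})$. By a union bound, w.h.p. this holds for all admissible pairs simultaneously.

*Step 3: conclusion.* Apply Step 2 to the pair obtained in Step 1. Since $nd^{-1+\epsilon/2}/8$ exceeds $\tilde O(n/d)$, each community contains a node satisfying both (12) and the event in (14). Thus $\mu_\pm\ge\Delta_\pm+\delta-o(1)$. By (13), $\mu_++\mu_-\ge4\kappa+2\delta-o(1)$, contradicting (11). □

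### 3.3 Removing the largest scores

With arbitrary weights, the scores may range over many orders of magnitude. However, a node with a very large score imposes its sign on most of its unlabeled neighbors. Most of its neighbors in the other community must therefore be labeled, and this limits the number of such nodes.

**Proposition 3.** *Fix $\epsilon\in(0,1/2)$. W.h.p., the following holds for every $u$ such that $\sigma_iu_i>0$ for all $i$. If $u$ is harmonic off $S$ and $|S|\le N/I$, then some flat vector is harmonic off a set $T$ with*

$$|T|\le\frac2\beta\big(|S|+\epsilon N\big)+o(N).$$

*Proof.* List the nodes by decreasing $|u_i|$. Let $H$ be the shortest initial segment such that $|\partial_{\ne}H\setminus S|\ge\epsilon N$. With $K$ as in Lemma 4, part (a) of that lemma shows that the segment of length $\lfloor KN/d\rfloor$ has this property. So $H$ exists and $|H|\le KN/d$.

One node has at most $Cd=o(N)$ neighbors, so minimality gives $|S\cup\partial_{\ne}H|\le|S|+\epsilon N+o(N)$. By Lemma 4(a), $|\partial_=H|=(\alpha/\beta)|\partial_{\ne}H|+o(N)$. Since $1+\alpha/\beta=2/\beta$, the set

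$$T=S\cup H\cup\partial_{\ne}H\cup\partial_=H$$

has the required size. The vector $w=u1_{V\setminus H}$ is harmonic off $T$, and $\|w\|_\infty\le\Lambda:=\min_{j\in H}|u_j|$. To prove that $w$ is flat, it suffices to show that $\|w\|_1\ge\Lambda N/\ell^4$.

Suppose not. Then $Q=\{j:|w_j|>\Lambda/\ell^2\}$ has at most $N/\ell^2$ elements. By Lemma 4(b), there is a set $W\subseteq\partial_{\ne}H\setminus(S\cup Q)$ with $\epsilon N/2\le|W|\le N$, each of whose nodes has exactly one neighbor in $H\cup Q$. That neighbor lies in $H$ and in the other community.

Let $f=|w|1_{V\setminus Q}$. For $i\in W$, harmonicity gives

$$0<d_i\sigma_iu_i=\sigma_i(Au)_i\le-\Lambda+(Af)_i.$$

Summing over $W$ and applying Lemma 4(c) to the level sets of $f$, we get

$$\frac{\epsilon N\Lambda}2\le1_W^TAf=\int_0^{\Lambda/\ell^2}1_W^TA1_{\{f>t\}}\,dt\le60\,\ell\Big(\frac{N\Lambda}{\ell^2}+\|w\|_1\Big)=O\Big(\frac{N\Lambda}\ell\Big).$$

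Since $\Lambda>0$, this is impossible for large $n$. □

### 3.4 The two teaching numbers

*Proof (of Theorem 2).* Recall that $\beta/2=q/(p+q)$ and $m=o(N)$. The weighted case of Proposition 1 gives, w.h.p.,

$$\tau_w(G)\le\frac\beta2\cdot\frac{(1+\epsilon)N}I+o(N).$$

For small $\epsilon$, this is less than $N/I$. Applying Propositions 3 and 2 to a minimizer in (2) then gives

$$\frac2\beta\big(\tau_w(G)+\epsilon N\big)+o(N)\ge\frac{(1-2\epsilon)N}I.$$

As $\epsilon$ is arbitrarily small, the theorem follows. □

*Proof (of Theorem 1).* The unweighted case of Proposition 1 gives $\tau(G)\le(1+\epsilon)N/I+o(N)$ w.h.p.

Conversely, let $S$ achieve exact recovery in (1), and let $u$ be the corresponding harmonic extension of $g$. By Theorem 2, $|S|\ge\tau_w(G)\ge cN$. Since $c\le|g_j|\le C$, we have $\|u\|_1\ge cN$, and the maximum principle gives $\|u\|_\infty\le C$. So $u$ is itself flat. Proposition 2 yields $|S|>(1-2\epsilon)N/I$, and we let $\epsilon\to0$. □

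## 4 Discussion and future work

We have found how many labels Label Spreading needs for exact recovery when they are placed optimally, with and without weights. The lower bounds hold for all labeled sets simultaneously, so they apply to every active learning rule. The upper bounds are constructive, but they use an expert who knows the communities and can point to a mistake. It remains to determine when the same constants can be reached with ordinary label queries below the unsupervised threshold.

The results are asymptotic. The error terms in our proofs depend on $\log d$ and vanish very slowly in the logarithmic regime. The proofs also rely on harmonicity, so they do not cover the formulation in [16], which penalizes the scores of unlabeled nodes as well.

Our weighted construction uses about $N/d$ hubs, so it is unavailable when $d\gg\sqrt{n\log n}$. We expect weights to stop helping in that range, as long as $d=o(n)$, but we have not proved this. Degrees below the connectivity threshold and models with more than two communities are also left open.

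## A Background results on SBM graphs

### A.1 Degrees and spectrum

**Lemma 3.** *W.h.p., the following hold.*

*(a) The estimates (4) are satisfied. In particular, $G$ is connected.*

*(b) All but at most $n/d^3$ nodes have $\alpha d/2+O(d^{2/3})$ neighbors in their own community and $\beta d/2+O(d^{2/3})$ in the other.*

*Proof.* The Chernoff bound gives $\Pr(d_i\le cd)\le\exp(-(1-c\log(e/c)-o(1))d)$. This is $o(1/n)$ for small $c$, by Assumption 2. Likewise $\Pr(d_i\ge Cd)=o(1/n)$ for large $C$. A given node violates (b) with probability at most $4e^{-cd^{1/3}}$, so (b) follows from Markov's inequality.

We use [13, Theorem 5.2]: if edges are independent, with probabilities at most $d'/n$ where $d'\ge\log n$, then $\|A-\mathbf EA\|\le C\sqrt{d'}$ with probability at least $1-1/n$. Since $\mathbf EA=d\bar P-p\,\mathrm{Id}$, this gives $\|A-d\bar P\|\le C\sqrt d$. Applying $A-d\bar P$ to the vector $1$ yields $\sum_i(d_i-d)^2\le Cnd$. In the decomposition

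$$P-\bar P=D^{-1}(A-d\bar P)+(dD^{-1}-\mathrm{Id})\bar P,$$

the first term has norm $O(d^{-1/2})$. The second has Frobenius norm $O(d^{-1/2})$, because the rows of $\bar P$ have squared norm at most $2/n$.

Finally, for $h\perp1$ we have $\|\bar Ph\|\le\theta\|h\|$, and so

$$\|Lh\|=\|D(h-Ph)\|\ge cd\,(1-\theta-o(1))\|h\|.$$

As $L$ is positive semidefinite and preserves $1^\perp$, this gives the last estimate in (4). □

### A.2 Small sets of nodes

**Lemma 4.** *Let $K=2(2+1/I)/\beta$. W.h.p., the following hold for all sets of nodes $H,Q,W,J$ with $|H|\le KN/d$, $|Q|\le N/\ell^2$ and $|W|\le N$.*

*(a) $|\partial_=H|=\alpha d|H|/2+o(N)$ and $|\partial_{\ne}H|=\beta d|H|/2+o(N)$.*

*(b) Only $o(N)$ nodes outside $H\cup Q$ have a neighbor in $H$ and a second neighbor in $H\cup Q$.*

*(c) $1_W^TA1_J\le60\,\ell\,(N+|J|)$.*

*(d) Every set of at most $m$ nodes spans $o(m\ell)$ edges.*

*Proof.* For $N/\ell^2\le k\le n$, there are at most $(en/k)^k\le e^{2k\ell}$ sets of at most $k$ nodes.

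For fixed $H$ and $Q$, each count in (a) and (b) is a sum of independent indicators. Since $p|H|=o(1)$, the means in (a) are as stated. The mean in (b) is at most $np^2|H|\,|H\cup Q|=O(N/\ell)$. By Bernstein's inequality, a deviation of $N\ell^{-1/4}$ has probability at most $2e^{-cN/\sqrt\ell}$. There are at most $e^{4N/\ell}$ pairs $(H,Q)$, so a union bound proves (a) and (b).

For (c) and (d), we use the bound $\Pr(X\ge z)\le(e\,\mathbf EX/z)^z$ for a sum $X$ of independent indicators. Fix an integer $k\in[N,n]$. If $|J|\le k$, the number of edges joining $W$ to $J$ has mean at most $2k\ell$. It exceeds $30k\ell$ with probability at most $2^{-30k\ell}$, and there are at most $e^{4k\ell}$ pairs $(W,J)$. Sum over $k$, and then take $k=\max(\lceil N\rceil,|J|)$. This proves (c), since $1_W^TA1_J$ counts each edge at most twice.

A set of $m$ nodes spans at most $2m\sqrt\ell$ edges on average. It spans more than $m\ell/\sqrt{\log\ell}$ edges with probability at most $\exp(-cm\ell\sqrt{\log\ell})$. A union bound over at most $e^{2m\ell}$ sets proves (d). □

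## B An inequality for unbalanced labeled sets

The expert could label more nodes in one community and compensate with heavier weights in the other. The next lemma is the reason why this does not help.

**Lemma 5.** *Let $\pi_\pm>0$ with $\pi_++\pi_-=1$. There exist $\alpha_\pm\in(0,\alpha)$ and $\beta_\pm>\beta$ satisfying (13).*

*Proof.* Let $k(z)=1-(1+z)e^{-z}$. Both $k(z)$ and $k(-z)$ increase for $z>0$, and

$$\mathrm{KL}(\alpha e^{-z},\alpha)=\alpha k(z),\qquad\mathrm{KL}(\beta e^{z},\beta)=\beta k(-z).$$

For $t_\pm>0$, set $a_\pm=t_\pm/\pi_\pm$, $b_\pm=t_\pm/\pi_\mp$, $\alpha_\pm=\alpha e^{-a_\pm}$ and $\beta_\pm=\beta e^{b_\pm}$. By continuity, we can choose $t_\pm$ so that the first relation in (13) holds. Divide that relation by $t_\pm$ and use $1/t_\pm=1/a_\pm+1/b_\pm$. This gives $\Delta_\pm=\chi(a_\pm)+\psi(b_\pm)$, where

$$\chi(a)=\frac{I-\alpha(1-e^{-a})}a,\qquad\psi(b)=\frac{I+\beta(e^b-1)}b.$$

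The function $\psi$ is a sum of powers of $b$ with positive coefficients, so it is convex in $\log b$. Since $b_+b_-=a_+a_-$, it suffices to show that, for all $a,a'>0$,

$$\Psi(a,a'):=\chi(a)+\chi(a')+2\psi\big(\sqrt{aa'}\big)\ge4\kappa.$$

For $a=a'$, this follows directly from (3). Moreover $\chi(a)\ge I/a-\alpha$, while $\psi$ is positive and tends to infinity at infinity. So $\Psi$ attains its minimum, and it remains to exclude a minimizer with $a<a'$.

At such a point, with $\rho=\sqrt{aa'}$, the first order conditions read

$$\frac{\alpha k(a)-I}a=\frac{\alpha k(a')-I}{a'}=\frac{I-\beta k(-\rho)}\rho. \tag{15}$$

The common value equals $\alpha(k(a')-k(a))/(a'-a)$, which is positive. Hence

$$\beta k(-\rho)<I<\alpha k(a). \tag{16}$$

*Case $\theta\ge1/2$.* From $\beta e^{t_*}-\alpha e^{-t_*}=2\kappa$ and $\beta e^{t_*}+\alpha e^{-t_*}=2R/\beta$, we get

$$\beta k(-t_*)+\alpha k(t_*)=2I,\qquad\beta k(-t_*)-\alpha k(t_*)=\frac2\beta\,(t_*R-\theta).$$

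Minimizing over $\theta$ gives $R^2\ge1-4/(3\sqrt3)$, so $R>0.479$. By convexity of $-\log(1-\theta)$,

$$t_*>\log0.729-2\log(1-\theta)\ge1.07+4\,(\theta-\tfrac12).$$

Thus $t_*R>\theta$, and so $\alpha k(t_*)<I<\beta k(-t_*)$. Comparing with (16) gives $\rho<t_*<a$, which contradicts $\rho>a$.

*Case $\theta<1/2$.* The first equality in (15) gives $k(a)/a>k(a')/a'$. The derivative of $k(z)/z$ has the sign of $(1+z+z^2)e^{-z}-1$. This expression vanishes at $0$, increases on $[0,1]$, decreases afterwards, and is still positive at $z=1.7$. So $k(z)/z$ increases on $(0,1.7]$. It follows that $a'>1.7$, and hence $k(a')>1/2$.

Since $k(a)\le a^2/2$, we deduce that $a/2>1/(2a')$, that is, $\rho>1$. The function $k(-z)/z^2=\sum_{j\ge2}(j-1)z^{j-2}/j!$ is increasing and equals $1$ at $z=1$. Therefore $k(-\rho)>aa'$. Also $k(a)\le a/e$, because $k'(z)=ze^{-z}\le1/e$. Now (16) gives $\beta aa'<\alpha a/e$. As $\alpha<3\beta$, this means $a'<3/e<1.7$, a contradiction. □
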